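\documentclass[12pt]{iopart}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{cite}

\def\R{{\mathbb R}}
\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bC{\mathbf{C}}
\def\bE{\mathbf{E}} \def\bF{\mathbf{F}} \def\bH{\mathbf{H}}
\def\bI{\mathbf{I}} \def\bJ{\mathbf{J}} \def\bK{\mathbf{K}}
\def\bL{\mathbf{L}} \def\bM{\mathbf{M}} \def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}} \def\bR{\mathbf{R}} \def\bS{\mathbf{S}}
\def\bT{\mathbf{T}} \def\bU{\mathbf{U}} \def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}
\def\bOm{\mathbf{\Omega}} \def\bTh{\mathbf{\Theta}} \def\bPi{\mathbf{\Pi}}

\begin{document}

\title{Time-averaged MSD of Brownian motion from Parseval's identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the exact formula of Andreanov and Grebenkov
for the Laplace transform of the distribution of the time-averaged
mean-square displacement (TAMSD) of one-dimensional Brownian motion.
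Parseval's identity turns the TAMSD into a sum of squares of Gaussian
vectors whose joint covariance is block diagonal up to a term of
finite rank.  The formula then follows from one determinant identity
and Euler's expansions of hyperbolic functions.  The argument treats
at once all positive lag times shorter than the sample duration, and
it requires no functional integral, Feynman-Kac formula or oscillator
propagator.  We also confirm the form of the determinant that these
authors anticipated for a generic lag time.
\end{abstract}

\maketitle

\section{Introduction}

A single-particle tracking experiment often delivers just one
trajectory $X(u)$, recorded during a time $T$.  The mobility of the
tracer is then estimated from the time-averaged mean-square
displacement (TAMSD) at a lag time $0<t<T$,
\begin{equation}
\label{eq:MSD}
\chi_{t,T} = \frac{1}{T-t} \int_0^{T-t} du\, (X(u+t) - X(u))^2 .
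\end{equation}
The uncertainty of such an estimate is governed by the distribution of
$\chi_{t,T}$.  Since displacements over overlapping windows are
correlated, this distribution is nontrivial even for Brownian motion.

Kac and Siegert reduced the distribution of the integrated square of a
Gaussian process to the spectrum of its covariance \cite{Kac47}.  For
the TAMSD of a discretely sampled trajectory, Qian and co-workers
computed the variance \cite{Qian91}, and Grebenkov studied the whole
distribution by matrix methods \cite{Grebenkov11}.  In continuous
time, the increment $X(u+t)-X(u)$ of Brownian motion is known as the
Slepian process \cite{Slepian61}.  When $t\geq T/2$, its covariance is
the Green function of a scalar boundary value problem.  Its spectrum
and small deviations in this range were investigated by Nikitin and
Orsingher \cite{Nikitin06}, Gao and Li \cite{Gao07}, and Nazarov
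\cite{Nazarov09} (see \cite{Nazarov23} for a review).

The Laplace transform of the distribution for an arbitrary lag time
was found by Andreanov and Grebenkov \cite{AG}.  They cut the
trajectory into pieces, a device that Shepp had used for the
first-passage problem of the Slepian process \cite{Shepp71}.  In a
functional integral, the pieces become coupled harmonic oscillators.
These are separated into normal modes, each mode is evaluated by the
Feynman-Kac formula, and the propagators are joined again by
integration over the cutting points.  The computation is carried out
three times: for $t>T/2$, for integer $T/t$, and for the remaining lag
times.  We know of no other derivation that covers $t<T/2$.

In this paper, we obtain all three formulas of \cite{AG} from one
elementary computation.  We keep their cutting points, which enter the
statement of the result, and expand the pieces in a sine series
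\emph{without} subtracting their endpoint values.  Each Fourier
coefficient is then an independent noise plus a linear function of one
common Gaussian vector, so that the covariance is block diagonal up to
a term of finite rank.  The tools are classical.  Trigonometric
expansions of quadratic Brownian functionals were used by L\'evy
\cite{Levy51} and by Feynman and Hibbs \cite{Feynman}, while
finite-rank perturbations of a covariance are familiar from
goodness-of-fit tests \cite{Kac55,Petrova19}.  Our contribution is the
observation that they suffice for the non-local functional
\eref{eq:MSD}.  Sect.~\ref{sec:theory} contains the statement and its
complete proof.  In Sect.~\ref{sec:discussion}, we compare the two
derivations and settle a question about the determinant that was left
open in \cite{AG}.  The Appendix is needed only for this last point.

\section{Theoretical results}
\label{sec:theory}

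Let $X(u)$ be one-dimensional Brownian motion with mean zero and
$\langle X(u)X(v)\rangle=\min\{u,v\}$.  By scaling, we may take $T=1$,
and we write $\chi_t=\chi_{t,1}$.  For $0<t<1$ and $s>0$, we set
\begin{equation*}
\fl
\varphi_t(s) = \langle e^{-s\chi_t}\rangle, \qquad
g = \sqrt{\frac{2s}{1-t}}, \qquad m = [1/t], \qquad \delta = 1-mt ,
\end{equation*}
where $[1/t]$ is the integer part of $1/t$.

Let $0=u_0<u_1<\dots<u_N=1$ be the points of $[0,1]$ of the form $kt$
or $kt+\delta$ with integer $k$, and let $h_i=u_i-u_{i-1}$.  If
$\delta=0$, there are $N=m$ intervals of length $t$, and we put $r=1$.
If $\delta>0$, there are $N=2m+1$ intervals of alternating lengths
$\delta,t-\delta,\dots,\delta$, and we put $r=2$.  In either case,
\begin{equation}
\label{eq:shift}
u_{i+r} = u_i + t \qquad (i=0,\dots,N-r),
\end{equation}
and the derivation below uses nothing else about these points.

We need three $N\times N$ matrices.  With $e_i$ the standard basis of
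$\R^N$ and $d_i=e_{i+r}-e_i$, they are
\begin{equation*}
\bH = {\rm diag}(h_1,\dots,h_N), \qquad
\bS = \sum_{i=1}^{N-1} e_{i+1}e_i^T, \qquad
\bL = \sum_{i=1}^{N-r} d_i d_i^T .
\end{equation*}
Eq.~\eref{eq:shift} gives $\bH d_i=h_id_i$.  Hence $\bH$ commutes with
$\bL$, and the matrix $\bOm=g\bH\sqrt{\bL}$ is symmetric, commutes
with $\bH$, and satisfies $\bOm^2=g^2\sum_i h_i^2 d_id_i^T$.
Functions of $\bOm$ are defined through its eigenvalues, by continuity
at the eigenvalue $0$.

The result to be proved is that, \emph{for all $0<t<1$ and $s>0$,}
\begin{equation}
\label{eq:main}
\varphi_t(s) = \left[\det\left(\frac{\sinh\bOm}{\bOm}\right)
\det(\bH)\,\det(\bA)\right]^{-1/2},
\end{equation}
\emph{where}
\begin{eqnarray}
\label{eq:A}
&& \bA = \bU^+ + \bS^T\bU^- + \bU^-\bS + \bS^T\bU^+\bS , \\
\nonumber
&& \bU^+ = \bH^{-1}\bOm\coth\bOm, \qquad
\bU^- = -\bH^{-1}\frac{\bOm}{\sinh\bOm} .
\end{eqnarray}
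We prove it in Sect.~\ref{sec:proof}, and read off the three formulas
of \cite{AG} in Sects.~\ref{sec:long} and \ref{sec:short}.

Three textbook facts will be used.  First, a centered Gaussian vector
$z$ of finite dimension with a possibly degenerate covariance matrix
$\bC$ satisfies
\begin{equation}
\label{eq:gauss}
\langle e^{-|z|^2/2}\rangle = \det(\bI+\bC)^{-1/2} .
\end{equation}
Second, the identity $\det(\bI+\bE\bF)=\det(\bI+\bF\bE)$ implies, for
invertible $\bP$, $\bQ$ and rectangular $\bV$,
\begin{equation}
\label{eq:det}
\det(\bP+\bV\bQ^{-1}\bV^T) =
\frac{\det(\bP)}{\det(\bQ)}\,\det(\bQ+\bV^T\bP^{-1}\bV) .
\end{equation}
Third, with $w_j(\omega)=\omega^2/(\pi^2j^2+\omega^2)$ and real
$\omega$, Euler's expansions read \cite[Sect.~4.36]{NIST}
\begin{eqnarray}
\label{eq:product}
\fl && \frac{\sinh\omega}{\omega} =
\prod_{j=1}^\infty\left(1+\frac{\omega^2}{\pi^2j^2}\right), \\
\label{eq:fractions}
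\fl && \omega\coth\omega = 1+2\sum_{j=1}^\infty w_j(\omega), \qquad
\frac{\omega}{\sinh\omega} = 1+2\sum_{j=1}^\infty(-1)^j w_j(\omega) .
\end{eqnarray}

\subsection{Arbitrary lag time}
\label{sec:proof}

Let $y=(X(u_1),\dots,X(u_N))^T$, and collect the rescaled pieces of
the trajectory into a vector $Y(x)$ with components
\begin{equation*}
Y_i(x) = h_i^{-1/2}\, X(u_{i-1}+h_ix) \qquad (0\leq x\leq 1).
\end{equation*}
Then $Y(x)-Y(0)$ is a standard Brownian motion in $\R^N$, and
\begin{equation*}
Y(0)-(-1)^jY(1) = \bB_j y, \qquad
\bB_j = \bH^{-1/2}\bigl(\bS-(-1)^j\bI\bigr).
\end{equation*}
The functions $1$ and $\sqrt2\cos(\pi jx)$, $j\geq1$, are orthonormal
on $[0,1]$.  The Wiener integrals
\begin{equation*}
\xi_0 = \int_0^1 dY(x) = -\bB_0y, \qquad
\xi_j = \sqrt2\int_0^1\cos(\pi jx)\,dY(x)
\end{equation*}
are therefore independent standard Gaussian vectors.  As $\bB_0$ is
triangular and invertible, $y$ is independent of $\xi_1,\xi_2,\dots$
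and has covariance $\bQ^{-1}$, where $\bQ=\bB_0^T\bB_0$ and
$\det(\bQ)=1/\det(\bH)$.

By Eq.~\eref{eq:shift}, the first $N-r$ intervals cover $[0,1-t]$, and
a time shift by $t$ sends the $i$th interval onto the $(i+r)$th.
Parseval's identity for the orthonormal basis $\sqrt2\sin(\pi jx)$ of
$L_2([0,1])$, which requires no boundary conditions, gives
\begin{equation}
\label{eq:parseval}
\fl
2s\chi_t = g^2\sum_{i=1}^{N-r}h_i^2\int_0^1dx\,(Y_{i+r}(x)-Y_i(x))^2
= \int_0^1dx\,|\bOm Y(x)|^2 = \sum_{j=1}^\infty|z_j|^2 ,
\end{equation}
where, after an integration by parts,
\begin{equation}
\label{eq:key}
z_j = \sqrt2\int_0^1dx\,\sin(\pi jx)\,\bOm Y(x)
= \frac{\bOm}{\pi j}\bigl(\xi_j+\sqrt2\,\bB_jy\bigr) .
\end{equation}

The vectors $z_j$ are thus correlated only through $y$.  Explicitly,
the covariance $\bC$ of $(z_1,\dots,z_n)$ satisfies
$\bI+\bC=\bP+\bV\bQ^{-1}\bV^T$, where $\bP$ is block diagonal with
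blocks $\bI+\bOm^2/(\pi j)^2$, and $\bV$ is the column of blocks
$\sqrt2\,\bOm\bB_j/(\pi j)$.  Writing $\bW_j=w_j(\bOm)$, we get from
Eqs.~\eref{eq:gauss} and \eref{eq:det}
\begin{equation}
\label{eq:finite}
\fl
\Bigl\langle e^{-\frac12\sum_{j=1}^n|z_j|^2}\Bigr\rangle^{-2}
= \Biggl[\prod_{j=1}^n\det\biggl(\bI+\frac{\bOm^2}{\pi^2j^2}\biggr)\Biggr]
\det(\bH)\,\det\Biggl(\bQ+2\sum_{j=1}^n\bB_j^T\bW_j\bB_j\Biggr).
\end{equation}

Now let $n\to\infty$.  The left-hand side tends to $\varphi_t(s)^{-2}$
by Eq.~\eref{eq:parseval} and bounded convergence.  The product tends
to $\det(\sinh\bOm/\bOm)$ by Eq.~\eref{eq:product}.  In the last
determinant, we have
\begin{equation*}
\fl
\bB_j^T\bW_j\bB_j = \bF_j-(-1)^j(\bS^T\bF_j+\bF_j\bS)+\bS^T\bF_j\bS,
\qquad \bF_j=\bH^{-1}\bW_j ,
\end{equation*}
and $\bQ$ is given by the same expression with $j=0$ and $\bW_0=\bI$.
According to Eq.~\eref{eq:fractions},
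\begin{equation*}
\bF_0+2\sum_{j=1}^\infty\bF_j = \bU^+, \qquad
\bF_0+2\sum_{j=1}^\infty(-1)^j\bF_j = -\bU^- .
\end{equation*}
The matrix in the last determinant therefore tends to $\bA$, and
Eq.~\eref{eq:main} is proved.

\subsection{Case $t>\frac12$}
\label{sec:long}

A closed formula is most easily obtained in terms of $\bTh=\bOm/2$.
For any $t$, the half-angle identities turn Eq.~\eref{eq:A} into
\begin{equation*}
\bA = \bB_0^T(\bTh\coth\bTh)\bB_0+\bB_1^T(\bTh\tanh\bTh)\bB_1 .
\end{equation*}
Factoring out the first term and using
$(\sinh\bOm/\bOm)\,\bTh\coth\bTh=\cosh^2\bTh$, we rewrite
Eq.~\eref{eq:main} as
\begin{equation}
\label{eq:half}
\fl
\varphi_t(s) = \frac{1}{\det(\cosh\bTh)\,\sqrt{\Delta}}, \qquad
\Delta = \det\left(\bI+\frac{\tanh\bTh}{\bTh}\,
\bM^T(\bTh\tanh\bTh)\bM\right),
\end{equation}
where $\bM=-\bB_1\bB_0^{-1}=\bH^{-1/2}\bJ\bH^{1/2}$ and
$\bJ=\bI+2\bS+\dots+2\bS^{N-1}$.

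For $\frac12<t<1$, one has $\bH={\rm diag}(1-t,2t-1,1-t)$ and
$\bTh=\theta\,vv^T$, with $\theta=\sqrt{s(1-t)}$ and
$v=(-1,0,1)^T/\sqrt2$.  The vector
\begin{equation*}
w = \bM^Tv = \frac{\bH^{1/2}(1,2,1)^T}{\sqrt{2(1-t)}}
\end{equation*}
is orthogonal to $v$, so it is fixed by $\tanh\bTh/\bTh$.  Hence
$\Delta=1+|w|^2\,\theta\tanh\theta$, that is,
\begin{equation}
\label{eq:long}
\varphi_t(s) = \frac{1}{\cosh\theta}
\left(1+\frac{3t-1}{1-t}\,\theta\tanh\theta\right)^{-1/2} .
\end{equation}
This is Eq.~(8) of \cite{AG}.  As $t\to1$, it tends to
$(1+2s)^{-1/2}=\langle e^{-sX^2(1)}\rangle$.

\subsection{Case $t\leq\frac12$}
\label{sec:short}

Here it only remains to match the notation.  The discrete Laplacian of
a chain of $n$ sites with free ends has the eigenvalues
$2(1-\cos(\pi k/n))$, $k=0,\dots,n-1$.  We denote them by $\lambda_k$
for $n=m$ and by $\tilde\lambda_k$ for $n=m+1$.

If $t=1/m$, then $\bH=t\bI$ and $\bL$ is the Laplacian of a chain of
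$m$ sites.  The matrix \eref{eq:A} is that of Eq.~(A.13) of \cite{AG},
and Eq.~\eref{eq:main} becomes their Eq.~(9):
\begin{equation}
\label{eq:integer}
\varphi_t(s) = \left[t^m\det(\bA)\prod_{k=1}^{m-1}
\frac{\sinh(tg\sqrt{\lambda_k})}{tg\sqrt{\lambda_k}}\right]^{-1/2}.
\end{equation}

If $\frac{1}{m+1}<t<\frac1m$, then $\bL$ is the direct sum of two such
Laplacians.  One acts on the $m+1$ odd indices, where $h_i=\delta$,
and the other on the $m$ even indices, where $h_i=t-\delta$.
Eq.~\eref{eq:main} becomes
\begin{equation}
\label{eq:generic}
\fl
\varphi_t(s) = \left[\delta^{m+1}(t-\delta)^m\det(\bA)
\prod_{k=1}^{m}
\frac{\sinh(\delta g\tilde\lambda_k^{1/2})}{\delta g\tilde\lambda_k^{1/2}}
\prod_{k=1}^{m-1}
\frac{\sinh((t-\delta)g\lambda_k^{1/2})}{(t-\delta)g\lambda_k^{1/2}}
\right]^{-1/2}.
\end{equation}
This is Eq.~(10) of \cite{AG}, with the same determinant.  To see it,
note that $a=\bS y$ and $b=y$ list the initial and final positions of
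the pieces, and that
\begin{equation*}
y^T\bA y = a^T\bU^+a+2a^T\bU^-b+b^T\bU^+b .
\end{equation*}
In an orthonormal eigenbasis of the two Laplacians, $\bU^\pm$ are
diagonal with entries $\frac12g\sqrt\lambda\,(\alpha\pm1/\alpha)$, or
$\pm1/h$ when $\lambda=0$.  Here $\alpha=\tanh(hg\sqrt\lambda/2)$, and
$(h,\lambda)$ runs over $(\delta,\tilde\lambda_k)$ and
$(t-\delta,\lambda_k)$.  This is the quadratic form that defines the
matrix (A.17) of \cite{AG}.  The variables $X(u_i)$ with even $i$ are
listed first there, which does not affect the determinant.

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the oscillator mapping}

The two derivations start from the same cutting points.  In \cite{AG},
the purpose of the cutting is to make the action local, so that the
Feynman-Kac formula applies.  One must then fix the endpoints of every
piece, transfer these conditions to normal modes, insert the
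propagator of the quantum oscillator, and return to the original
variables.  For a generic lag time, the last step goes through a
quadratic form in $4m+2$ auxiliary variables.

In Sect.~\ref{sec:proof}, the integration by parts \eref{eq:key} and
the determinant \eref{eq:finite} replace these steps.  The endpoints
are never fixed, so the pieces need not be joined again.  The
eigenvectors of $\bL$ are never computed, so it does not matter
whether there are one or two chains.  Sine series are also a standard
route to the prefactor of the oscillator propagator, once the
classical trajectory has been found and subtracted \cite{Feynman}.  By
expanding the trajectory itself, we avoid that preliminary step as
well, and no differential equation has to be solved.  Every Gaussian
average that we evaluate is finite-dimensional.

\subsection{Characteristic function and dimensional units}

The functions of $\bOm$ in Eqs.~\eref{eq:main} and \eref{eq:A} are
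even, so the expression in square brackets in Eq.~\eref{eq:main} is
analytic in $s$ outside the negative real axis.  The formula thus
extends by analytic continuation to ${\rm Re}\,s>0$, and by continuity
to the characteristic function $\varphi_t(-ik)$, the square root being
continued from $\varphi_t(0)=1$.  For a diffusion coefficient $D$ and
a duration $T$, Brownian scaling gives
$\langle e^{-s\chi_{t,T}}\rangle=\varphi_{t/T}(2DTs)$.

\subsection{Large $s$ asymptotic behavior}

The analysis of small values of the TAMSD in \cite{AG} rests on a
function $I_t(g)$, which equals $4^{-(N-r)}\Delta$ in our notation.
It was shown there that, for $t=1/m$ and for $m\leq2$, this function
is a polynomial of first degree in $g$ whose coefficients become
constant at large $g$.  The same form was expected, but not proved,
for the other lag times \cite[Appendix~C.3]{AG}.  In \ref{sec:rank},
we deduce from Eq.~\eref{eq:half} that, for every $0<t<1$,
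\begin{equation}
\label{eq:affine}
\Delta = C_0+gC_1 ,
\end{equation}
where $C_0$ and $C_1$ depend on $g$ only through $\tanh\bTh$.  At
fixed $t$, they tend to finite and strictly positive limits
$C_0^\infty$ and $C_1^\infty$ as $g\to\infty$.  Since $\bTh$ has
$N-r$ positive eigenvalues, each proportional to $g$, it follows that
\begin{equation}
\label{eq:large}
\varphi_t(s) \sim \frac{2^{N-r}}{\sqrt{g\,C_1^\infty}}
\exp\left(-\frac g2\,{\rm tr}(\bH\sqrt{\bL})\right)
\qquad (s\to\infty,\ t\ \mbox{fixed}).
\end{equation}
The prefactor of the exponential is thus proportional to $s^{-1/4}$
for each lag time $0<t<1$.

\section*{Conclusion}

We have proved the exact formulas of Andreanov and Grebenkov for the
TAMSD of Brownian motion over the whole range $0<t<T$ by a single
argument.  The sine coefficients of the pieces of the trajectory are
correlated only through the positions at the cutting points.  Their
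independent parts produce the hyperbolic sines in Eq.~\eref{eq:main},
and their common part produces the matrix $\bA$.  The half-angle form
\eref{eq:half} of the result gives both the closed formula for $t>T/2$
and the large $s$ behavior at any fixed lag time.  We have not
revisited the generalized Gamma approximation developed in \cite{AG}.

\appendix
\section{Representation of the determinant}
\label{sec:rank}

We prove Eq.~\eref{eq:affine} by showing that, apart from
$\bT=\tanh\bTh$, the parameter $g$ enters $\Delta$ only through a term
of rank one.  Let $\bPi$ be the orthogonal projector onto $\ker\bL$,
and let $\bL^{-1/2}$ be the inverse of $\sqrt{\bL}$ on the range of
$\bL$, extended by zero on $\ker\bL$.  The matrices $\bH$, $\bL$,
$\bPi$ and $\bT$ commute and are positive semidefinite.  With
$\bK=(\sqrt{\bL}\,\bT)^{1/2}$, the relation
$\bTh=\frac g2\bH\sqrt{\bL}$ gives
\begin{equation*}
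\bH\,\frac{\tanh\bTh}{\bTh} = \frac2g\,\bL^{-1/2}\bT+\bH\bPi, \qquad
\bH^{-1}\bTh\tanh\bTh = \frac g2\,\bK^2 .
\end{equation*}
We substitute $\bM=\bH^{-1/2}\bJ\bH^{1/2}$ into Eq.~\eref{eq:half} and
permute the factors cyclically to get
\begin{equation}
\label{eq:R}
\fl
\Delta = \det\left(\bR+\frac g2\,\bK\bJ\bH\bPi\bJ^T\bK\right), \qquad
\bR = \bI+\bK\bJ\bL^{-1/2}\bT\bJ^T\bK \geq \bI .
\end{equation}

The kernel of $\bL$ consists of the vectors whose components have
period $r$.  It has an orthogonal basis $f_1,\dots,f_r$, where $f_l$
is the indicator vector of the indices congruent to $l$ modulo $r$.
Consequently, $\bH\bPi=\sum_l h_lf_lf_l^T/|f_l|^2$.  Since
$(\bJ v)_i=v_i+2\sum_{k<i}v_k$ for any vector $v$, we have
\begin{equation*}
(\bJ f_l)_{i+r}-(\bJ f_l)_i = 2 \qquad (i=1,\dots,N-r).
\end{equation*}
Thus $\bJ f_l$ differs from $p=\frac2r(1,2,\dots,N)^T$ by an element
of $\ker\bL$.  As $\bK$ vanishes on this kernel, $\bK\bJ f_l=\bK p$
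for every $l$, and
\begin{equation*}
\bK\bJ\bH\bPi\bJ^T\bK = \gamma\,(\bK p)(\bK p)^T, \qquad
\gamma = \sum_{l=1}^r\frac{h_l}{|f_l|^2} > 0 .
\end{equation*}
Explicitly, $\gamma=t/m$ for $\delta=0$, and
$\gamma=((2m+1)t-1)/(m(m+1))$ for $\delta>0$.  The latter expression
accounts for the factors $3t-1$ and $5t-1$ found in \cite{AG} for
$m=1$ and $m=2$.  Applying Eq.~\eref{eq:det} to Eq.~\eref{eq:R}, we
obtain Eq.~\eref{eq:affine} with
\begin{equation}
C_0 = \det(\bR), \qquad
C_1 = \frac\gamma2\,\det(\bR)\,(\bK p)^T\bR^{-1}(\bK p) .
\end{equation}

As $g\to\infty$ at fixed $t$, one has $\bT\to\bI-\bPi$ and
$\bK\to\bL^{1/4}$, so that $\bR$ has a finite limit
$\bR_\infty\geq\bI$.  Moreover, $N>r$ and $p_{1+r}-p_1=2$, so that
$p\notin\ker\bL$ and $\bL^{1/4}p\neq0$.  Both limits $C_0^\infty$ and
$C_1^\infty$ are therefore finite and strictly positive.

\vskip 5mm
\begin{thebibliography}{15}

\bibitem{Kac47}       Kac M and Siegert A J F, 1947
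                      {\it Ann. Math. Stat.} {\bf 18} 438

\bibitem{Qian91}      Qian H, Sheetz M P and Elson E L, 1991
                      {\it Biophys. J.} {\bf 60} 910

\bibitem{Grebenkov11} Grebenkov D S, 2011
                      {\it Phys. Rev. E} {\bf 84} 031124

\bibitem{Slepian61}   Slepian D, 1961
                      {\it Ann. Math. Stat.} {\bf 32} 610

\bibitem{Nikitin06}   Nikitin Ya Yu and Orsingher E, 2006
                      {\it J. Math. Sci.} {\bf 137} 4555

\bibitem{Gao07}       Gao F and Li W V, 2007
                      {\it Trans. Amer. Math. Soc.} {\bf 359} 1339

\bibitem{Nazarov09}   Nazarov A I, 2009
                      {\it J. Theor. Probab.} {\bf 22} 640 (arXiv:0710.1408)

\bibitem{Nazarov23}   Nazarov A and Petrova Yu, 2023
                      {\it Probab. Surveys} {\bf 20} 608

\bibitem{AG}          Andreanov A and Grebenkov D S, 2012
                      {\it J. Stat. Mech.} P07001
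                      (equation numbers refer to arXiv:1205.2100)

\bibitem{Shepp71}     Shepp L A, 1971
                      {\it Ann. Math. Stat.} {\bf 42} 946

\bibitem{Levy51}      L\'evy P, 1951
                      {\it Proc. Second Berkeley Symp. on Mathematical
                      Statistics and Probability}
                      (University of California Press, Berkeley) p 171

\bibitem{Feynman}     Feynman R P and Hibbs A R, 1965
                      {\it Quantum Mechanics and Path Integrals}
                      (McGraw-Hill, New York)

\bibitem{Kac55}       Kac M, Kiefer J and Wolfowitz J, 1955
                      {\it Ann. Math. Stat.} {\bf 26} 189

\bibitem{Petrova19}   Petrova Yu P, 2019
                      {\it $L_2$-small ball asymptotics for a family of
                      finite-dimensional perturbations of Gaussian functions},
                      arXiv:1905.07804

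\bibitem{NIST}        Olver F W J, Lozier D W, Boisvert R F and Clark C W (eds), 2010
                      {\it NIST Handbook of Mathematical Functions}
                      (Cambridge University Press)

\end{thebibliography}
\end{document}
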